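\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage{xcolor}
\usepackage{mdframed}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{observation}{Observation}
\newenvironment{shadetheorem}
  {\begin{mdframed}[backgroundcolor=black!5,leftmargin=20,rightmargin=20]\begin{theorem}}
  {\end{theorem}\end{mdframed}}

\newcommand{\LOCAL}{\textsc{Local}}
\newcommand{\CONGEST}{\textsc{Congest}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tree}{\mathbb{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Log-Star Lower Bound for Distributed Coloring\\ of High Degree Graphs}
\author{Claude}
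\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Halld\'orsson, Nolin, and Tonoyan showed that $n$-node graphs of maximum degree $\Delta\ge\log^{2+\Omega(1)}n$ can be $\Delta+1$-colored in $O(\log^* n)$ randomized rounds. At such degrees, the known lower bounds do not exclude a constant-round algorithm. We prove that $\Omega(\log^* n)$ rounds are necessary whenever $\log\log n\le\Delta\le n^{1/\log^* n}$. This holds in the \LOCAL{} model, on trees, with $O(\Delta)$ colors, and with shared randomness.

For $\log^3 n\le \Delta\le n^{1/(10\log^* n)}$, we determine the randomized complexity of $\Delta+1$-coloring trees up to an additive constant: it is $\log^* n-\log^*\log^* n\pm O(1)$. In the same degree range and for every constant $T$, we show that $T$ rounds require $\Delta\cdot(\log^{(T)}n)^{\Omega(1)}$ colors, while the multi-trial technique uses $O(\Delta\log^{(T)}n)$.
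\end{abstract}

\section{Introduction}

Coloring an $n$-node network of maximum degree $\Delta$ with $\Delta+1$ colors has been a benchmark for the \LOCAL{} model since Linial introduced it \cite{Linial}. Its randomized complexity depends on $\Delta$ in an unusual way. For constant $\Delta\ge2$, it is $\Theta(\log^* n)$ \cite{Linial,Naor}. For somewhat larger $\Delta$, it is provably higher: Balliu et al.\ \cite{LB26} recently obtained the lower bound $\Omega(\min\{\log\Delta/\log\log\Delta,\ \log_\Delta\log n\})$. For large $\Delta$, it drops again. Building on \cite{SW,CLP}, Halld\'orsson, Nolin, and Tonoyan \cite{HNT} gave an $O(\log^* n)$-round algorithm for $\Delta\ge\log^{2+\Omega(1)}n$, which also handles lists and runs in \CONGEST. The same running time has since been reached for harder coloring problems on high degree graphs \cite{HKNT,FHM,FHJM}.

These algorithms appear to match the classic $\Omega(\log^* n)$ bound, but that bound does not apply to them. It concerns coloring a cycle with few colors, and a cycle can be colored with $\log n$ colors in $O(1)$ rounds. The bound of \cite{LB26} is also constant once $\Delta\ge\log^{\Omega(1)}n$.

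The log-star in the high degree algorithms has a different source, the \emph{multi-trial} technique of Schneider and Wattenhofer \cite{SW}. When a $1/x$ fraction of the nodes is uncolored, each of them can try about $x$ colors, which leaves a $2^{-\Omega(x)}$ fraction. In \cite{HNT}, every other step takes $O(1)$ rounds. To our knowledge, it has been open whether this one loop can be avoided, that is, whether high degree graphs can be colored in constant time.

\paragraph{Our results}
We show that it cannot be avoided, for degrees up to $n^{1/\log^* n}$.

\begin{shadetheorem}\label{thm:main}
Let $\log\log n\le\Delta<n$ and $C\ge1$. Every randomized \LOCAL{} algorithm that colors each $n$-node tree of maximum degree $\Delta$ with at most $C\Delta$ colors, with probability at least $1/2$, takes at least
\[
\min\Big\{\log^* n-\log^*(C+\log^* n),\ \tfrac1{10}\log_\Delta n\Big\}-O(1)
\]
rounds. This holds even with shared randomness.
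\end{shadetheorem}

Combined with the main theorem of \cite{HNT}, this settles the complexity in a wide range of degrees.

\begin{corollary}
Let $\delta>0$ be a constant and $\log^{2+\delta}n\le\Delta\le n^{1/\log^* n}$. The randomized complexity of $\Delta+1$-coloring, and of $\Delta+1$-list coloring with $O(\log n)$-bit colors, is $\Theta(\log^* n)$ in both \LOCAL{} and \CONGEST.
\end{corollary}

Since the hard instances are trees, the $O(\log^* n)$-round algorithms that use $\Delta$ or fewer colors \cite{FHM,FHJM} are also optimal for $\Delta\le n^{1/\log^* n}$.

For constant $C$, Theorem~\ref{thm:main} subtracts a term $\log^*\log^* n$. This term is not a loss in the proof: we give an algorithm on trees that saves that many rounds.

\begin{shadetheorem}\label{thm:exact}
For $\log^3 n\le\Delta\le n^{1/(10\log^* n)}$, the randomized \LOCAL{} complexity of $\Delta+1$-coloring $n$-node trees of maximum degree $\Delta$ is $\log^* n-\log^*\log^* n\pm O(1)$.
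\end{shadetheorem}

Constant degree graphs can be colored in $\frac12\log^* n+O(1)$ rounds \cite{SV}, so these trees take asymptotically twice as long. Finally, we show that each additional round removes one logarithm from the number of colors, and no more. Here $\log^{(T)}$ is the $T$-fold iterated logarithm.

\begin{theorem}\label{thm:tradeoff}
For every integer $T\ge1$ there is an $\varepsilon>0$ such that the following holds for large $n$ and $\log^3 n\le\Delta\le n^{1/(10\log^* n)}$. Randomized $T$-round \LOCAL{} algorithms need at least $\Delta(\log^{(T)}n)^{\varepsilon}$ colors, even on trees, while $O(T\Delta\log^{(T)}n)$ colors suffice on all graphs.
\end{theorem}

The upper bound in Theorem~\ref{thm:tradeoff} is essentially that of \cite{SW}.

\paragraph{Our Techniques}
We use round elimination, in a form where the growth of the error is essentially independent of $\Delta$. It is applied to a relaxation of coloring in which a node outputs a set of colors and \emph{pays}, from a limited budget, for the overlaps with its neighbors' sets. Two tools drive the argument. The first is a density bound, which implies that independent sets computed in $t$ rounds on the $\Delta$-regular tree have density at most $(\log^*\Delta)^{O(t)}/\Delta$. The second is a minimax argument against an adversary that may bias the unseen randomness by a bounded amount of relative entropy. Sec.~\ref{sec:techintro} gives a longer overview.

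\subsection{Related work}
The closest work is that of Balliu et al.\ \cite{LB26}. They eliminate rounds from deterministic algorithms for \emph{witness coloring}, where a node with a set of $s$ colors may disregard $s-1$ of its edges. A similar exchange of colors for edges appears in \cite{BBKO}. Our relaxation is of the same general kind, but it charges for the size of each overlap, and we work directly with randomized algorithms. Their bound is much larger than ours for intermediate degrees, and ours applies where theirs is constant.

Other lower bounds for $\Delta+1$ or more colors concern one round \cite{KW}, two rounds of deterministic color reduction \cite{TwoRound}, or a weaker model \cite{HKMS}. An $\Omega(\log^*\Delta)$ bound for coloring high degree rooted trees holds even for quantum algorithms \cite{FMZ}, but it concerns three colors. Lenzen and Wattenhofer \cite{LW} proved a log-star lower bound for the related problem of parallel load balancing, under restrictions on the messages sent.

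Round elimination goes back to \cite{Linial,Naor}. We use two of its standard ingredients: keeping only the outputs that are likely given a partial view \cite{LLL}, and passing to maximal compatible families on each edge \cite{Brandt}. Khoury and Schild \cite{KS} earlier controlled the growth of the error at large degrees, for maximal matching and by a different method. For local algorithms of arbitrary radius on regular trees, the best density of an independent set is $(1+o(1))\ln\Delta/\Delta$ \cite{RV}. The factor $\ln\Delta$ is too large for our purposes.

\section{Preliminaries}

\subsection{The Model and Basic Notation}

In \LOCAL, nodes have distinct IDs from $[n]$, know $n$ and $\Delta$, and exchange messages of any size with their neighbors in synchronous rounds. \CONGEST{} limits messages to $O(\log n)$ bits. Our algorithms use private randomness and succeed w.h.p., meaning with probability at least $1-1/n$. We write $\log$ for $\log_2$, $u\sim v$ for adjacency, $\one_S$ for the indicator vector of $S$, and $\KL$ for relative entropy in nats.

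Most of the proof takes place on the infinite $\Delta$-regular tree $\Tree$, with a fixed proper edge coloring by \emph{ports} $1,\dots,\Delta$. Each node has an independent label from a common finite probability space. Each edge has an independent uniformly random orientation, which we use only to break ties. The \emph{$t$-view} of $v$ consists of the ports, labels, and orientations in the ball of radius $t$ around $v$. A family of outputs $(f_v)$ is \emph{$t$-local} if each $f_v$ is the same function of the $t$-view of $v$.

Given $t\ge1$, let $W_v$ be the $(t-1)$-view of $v$. For $u\sim v$, let $X_u$ be the part of the $t$-view of $v$ that lies in the branch of $u$ and is not in $W_v$. We call $W_{uv}=(W_v,X_u)$ the \emph{edge view}. It covers exactly the balls of radius $t-1$ around $u$ and $v$ and the edge $uv$, so it is the same from both ends. We use three facts throughout.
\begin{itemize}
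\item[(F1)] Given $W_v$, the variables $X_u$, $u\sim v$, are independent.
\item[(F2)] Given $W_{uv}$, the $t$-views of $u$ and $v$ are independent.
\item[(F3)] $\E\sum_{u\sim v}g(v,u)=\E\sum_{u\sim v}g(u,v)$ for every $g$ defined by a fixed rule from the views of its arguments, since a port-preserving automorphism swaps the ends of any edge.
\end{itemize}

\subsection{Density, Set Colorings, \& Payments}

Let $h$ be the number of iterations of $x\mapsto e^{\sqrt x}$ needed to get from $1$ to at least $\Delta^2$. Then $h\le\log^*\Delta+O(1)$. Let $G_t=(64h)^t$.

Our first tool is proved in Sec.~\ref{sec:density}. Part (a) says that a local set of density well above $G_t/\Delta$ spans many edges. Part (b) says that nodes which cannot foresee joining the set run into conflicts, even if each may excuse a few edges.

\begin{lemma}[Density]\label{lem:density}
Let $f_v\in[0,1]$ be $t$-local.
\begin{itemize}
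\item[(a)] $\Delta(\E f_v)^2\le G_t\big(\E\sum_{u\sim v}f_uf_v+\E f_v\big)$.
\item[(b)] Let $t\ge1$, $\nu_v=\E[f_v\mid W_v]$, and $\theta\in(0,1]$. Suppose each node $t$-locally marks at most $d$ of its edges. Call an edge \emph{unmarked} if neither end marks it. Then
\[
\Delta\big(\E[\nu_v\one[\nu_v\le\theta]]\big)^2\le G_t\Big(\E\sum_{u:\,uv\text{ unmarked}}f_uf_v+(d+1)\sqrt\theta\,\E f_v\Big).
\]
\end{itemize}
\end{lemma}

We next define the problem that remains after $r$ rounds have been eliminated. Let
\[
\gamma_r=2^{-r},\qquad F_r(k)=(k+2r+5)^{26r},\qquad b_r(k)=F_r(k)\,2^{(2-\gamma_r)k}.
\]

\begin{definition}[Set coloring]
A \emph{set coloring of stage $r$} uses fixed disjoint palettes $\Psi_0,\Psi_1,\dots$ with $|\Psi_k|\le C\Delta F_r(k)$. Each node $v$ outputs a set $S_v$ and an integer \emph{payment} $\beta_{vu}\ge0$ for each $u\sim v$. Either $v$ \emph{fails}, meaning that $S_v=\emptyset$ and it pays nothing, or for some $k$,
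\[
S_v\subseteq\Psi_k,\qquad |S_v|=2^k,\qquad \sum_{u\sim v}\beta_{vu}\le b_r(k).
\]
An edge $uv$ is \emph{violated} if $|S_u\cap S_v|>\max(\beta_{vu},\beta_{uv})$.
\end{definition}

\begin{definition}[Accuracy]
For $1\le K\le N$, a set coloring of stage $r$ is \emph{$(K,N)$-accurate} if $\Psi_k=\emptyset$ whenever $2^k>K$, each node fails with probability at most $N^{-\gamma_r/2}$, and the expected number of violated edges at a node is at most $N^{-200K}$.
\end{definition}

An ordinary coloring is a set coloring of stage $0$ with singleton sets and no payments.

From now on, fix the number of rounds $T\ge1$. Let $G=G_T$ and $N_*=(2Ch)^{A4^T}$, where $A$ is a sufficiently large absolute constant. The following calculation is in Appendix~\ref{app:missing}.

\begin{observation}\label{obs:param}
Every $N\ge N_*$ satisfies $N^{\gamma_T/4}\ge10^4\cdot2^T\,G\,C\,F_T(\log N)^2$. In particular, $G\le N$ and $\gamma_TN\ge10^4$. Moreover, for $r\le T$, the budgets $b_r(k)$ with $2^k\le N$ are at most $N^3$, and the corresponding palettes have at most $N\Delta$ colors in total.
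\end{observation}

\subsection{Technical Introduction}\label{sec:techintro}

\emph{The obstacle.}
In the usual randomized round elimination, an error probability $p$ becomes roughly $p^{1/\Delta}$ after one step, since all $\Delta$ branches are set adversarially. With $p=1/\mathrm{poly}(n)$ and $\Delta\ge\log n$, nothing is left. We can afford to alter only about $\log(1/p)$ branches.

\emph{Few edges matter.}
By Lemma~\ref{lem:density}(b), a node almost always takes its colors from a short list that it knew one round earlier. Few of its neighbors have lists meeting its own. This replaces union bounds over $\Delta$ edges and $C\Delta$ colors by much smaller ones.

\emph{A game for the last round.}
Given $W_v$, an adversary biases the variables $X_u$ and picks outputs for the neighbors, aiming to block all colors of $v$. If $v$ rarely fails, then no cheap bias succeeds. By minimax, $v$ has one distribution on colors that resists all cheap biases. A flat part of it is the new set of $v$. The new set can be much larger than the old one. We bound its overlaps in two ways, one for when it has grown little and one for when it has grown a lot. The better of the two turns a budget of $s^{2-\gamma}$ for $s$ colors into a budget of $s^{2-\gamma/2}$, up to logarithmic factors.

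\emph{Where the logarithm is lost.}
The new payments must be fixed before $X_u$ is seen. This is possible when the adversary can afford to alter every edge on which $v$ pays, which limits the new sets to size $M=(\ln N)^{1/6}$. Nodes with larger sets are declared to fail. They are rare by Lemma~\ref{lem:density}(a), as the budget is subquadratic in the size of the set. The failure probability thus goes from polynomially small in $N$ to polynomially small in $\log N$, reversing one step of multi-trial.

\smallskip
\textbf{Organization of the paper.} Sec.~\ref{sec:main} proves Theorem~\ref{thm:main} from the density lemma, which is proved in Sec.~\ref{sec:density}. Theorems~\ref{thm:exact} and~\ref{thm:tradeoff} are in Sec.~\ref{sec:refinements}. Appendix~\ref{app:tools} states the standard tools we use.

\section{The Lower Bound}\label{sec:main}

The heart of the proof is the following lemma.

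\begin{lemma}[Round elimination]\label{lem:elim}
Let $0\le r<T$, $t=T-r$, $M\ge N_*$, $N=\exp(M^6)$, and $1\le K\le N$. If there is a $t$-local $(K,N)$-accurate set coloring of stage $r$, then there is a $(t-1)$-local $(M,M)$-accurate set coloring of stage $r+1$.
\end{lemma}

We prove it in two half-steps. Fix the given set coloring, and write $\gamma=\gamma_r$ and $\Psi=\bigcup_i\Psi_i$. The index $i$ ranges over the nonempty palettes.

\paragraph{From Nodes to Edges}
Call two pairs $(y,\beta),(y',\beta')\in[0,1]^{\Psi_i}\times[0,\infty)$ \emph{compatible} if $\ip{y}{y'}\le\beta+\beta'$. For a family $\cA$ of pairs, let $\cA^\perp$ be the family of pairs compatible with every member of $\cA$.

\begin{lemma}\label{lem:edge}
One can choose, as a function of the edge view $W_{uv}$, a partition $\Psi=P_{vu}\cup P_{uv}$ and families $\cA^i_{vu},\cA^i_{uv}$ for each $i$, such that:
\begin{itemize}
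\item[(a)] $\cA^i_{vu}=(\cA^i_{uv})^\perp$ and $\cA^i_{uv}=(\cA^i_{vu})^\perp$.
\item[(b)] $(2^{-i}\one_{P_{vu}\cap\Psi_i},0)\in\cA^i_{vu}$, and likewise with $u$ and $v$ exchanged.
\item[(c)] With probability at least $1-3N^{-\gamma/2}$, node $v$ is \emph{satisfied}: there is an $i$ such that $\emptyset\ne S_v\subseteq\Psi_i$ and $(\one_{S_v},\beta_{vu})\in\cA^i_{vu}$ for all $u\sim v$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\theta=N^{-18}$ and $H_v=\{\psi:\Pr[\psi\in S_v\mid W_v]>\theta\}$. Then $|H_v|\le K/\theta\le N^{19}$. Let $v$ mark the edges with $\beta_{vu}>0$, of which there are at most $d=N^3$. An unmarked edge with intersecting sets is violated, so
\[
U:=\E\sum_{u:\,uv\text{ unmarked}}|S_u\cap S_v|\le KN^{-200K}\le N^{-199}.
\]
Apply Lemma~\ref{lem:density}(b) to $f_v=\one[\psi\in S_v]$ and sum over $\psi\in\Psi$. By Cauchy--Schwarz and Observation~\ref{obs:param},
\[
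\big(\E|S_v\setminus H_v|\big)^2\le\frac{|\Psi|}{\Delta}\,G\big(U+(d+1)\sqrt\theta K\big)\le N^2\big(N^{-199}+2N^{-5}\big)\le N^{-2}.
\]
Hence $S_v\subseteq H_v$, except with probability $1/N$.

Call $uv$ \emph{relevant} if $H_u\cap H_v\ne\emptyset$. Apply Lemma~\ref{lem:average} of Sec.~\ref{sec:density} to the same functions, with the interval $(\theta,1]$, and sum over $\psi$. This bounds the expected number of relevant edges at $v$ by
\[
\theta^{-2}\big(16U+2(7\ln(1/\theta)+4d)K\big)\le N^{41}.
\]

A \emph{candidate} of $v$ is a pair $(S,\beta)$ where $S\subseteq H_v\cap\Psi_i$ and $|S|=2^i$ for some $i$, and $\beta$ is an integer in $[0,N^3]$. There are at most $N^{19K}\cdot N^4\le N^{23K}$ candidates. On a relevant edge $uv$, a candidate of $v$ is \emph{likely} if $(S_v,\beta_{vu})$ equals it with probability at least $\eta=N^{-70K}$, given $W_{uv}$. On any other edge, all candidates are likely. The edge is \emph{bad} if some likely candidates $(S,\beta)$ of $v$ and $(S',\beta')$ of $u$ have $|S\cap S'|>\max(\beta,\beta')$. A bad edge is relevant, so by (F2) it is violated with conditional probability at least $\eta^2$. The expected number of bad edges at $v$ is therefore at most $N^{-60K}$.

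We \emph{keep} no candidates on bad edges, and all likely candidates on the others. Then $(S_v,\beta_{vu})$ is kept for every $u\sim v$, except with probability at most
\begin{equation}\label{eq:kept}
N^{-\gamma/2}+N^{-1}+N^{41}N^{23K}\eta+N^{-60K}\le3N^{-\gamma/2}.
\end{equation}

Suppose the edge is oriented from $v$ to $u$. Let $P_{vu}$ be the union of the sets in the kept candidates of $v$ with payment $0$, and let $P_{uv}=\Psi\setminus P_{vu}$. Every kept candidate of $u$ with payment $0$ has its set inside $P_{uv}$. Fix $i$. Let $\mathcal B_v$ consist of $(2^{-i}\one_{P_{vu}\cap\Psi_i},0)$ and the pairs $(\one_S,\beta)$ for the kept candidates of $v$ with $S\subseteq\Psi_i$. Define $\mathcal B_u$ in the same way.

Every member of $\mathcal B_v$ is compatible with every member of $\mathcal B_u$. For two candidates, this holds because the edge is not bad. The two partition vectors are orthogonal. A partition vector has inner product at most $1$ with a candidate of the other side, and inner product $0$ if that candidate has payment $0$.

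Set $\cA^i_{vu}=\mathcal B_u^\perp\supseteq\mathcal B_v$ and $\cA^i_{uv}=\mathcal B_u^{\perp\perp}\supseteq\mathcal B_u$. Then (a) holds since $\mathcal B_u^{\perp\perp\perp}=\mathcal B_u^\perp$, (b) holds by construction, and (c) follows from \eqref{eq:kept}.
\end{proof}

\paragraph{From Edges to Nodes}
Fix a value of $W_v$, and let $\mu_u$ be the distribution of $X_u$. A \emph{$\kappa$-tilt} is a product distribution $Q=\prod_{u\sim v}Q_u$ for $(X_u)_{u\sim v}$ with $\sum_u\KL(Q_u\|\mu_u)\le\kappa$. Let $\omega_j=(j+5)^{-3}$ and $L_j=2/\omega_j^2$. Note that $\sum_{j\ge0}(j+1)\omega_j<1/4$.

\begin{lemma}\label{lem:node}
Suppose $\Pr[v\text{ is not satisfied}\mid W_v]<e^{-2\kappa}/4$. Then there are integers $j\ge i\ge0$ and a probability vector $w$ on $\Psi_i$ with entries at most $2^{1-j}$, such that the variables
\[
\alpha_{vu}=\sup\big\{\ip{w}{y}-L_j2^{-i}\beta\ :\ (y,\beta)\in\cA^i_{uv}\big\}\in[0,1]
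\]
satisfy $\sum_{u\sim v}\E_Q[\alpha_{vu}]\le L_j2^{-i}b_r(i)$ for every $\kappa$-tilt $Q$.
\end{lemma}

\begin{proof}
Suppose not. We construct a $\kappa$-tilt under which $v$ is unsatisfied with probability at least $1/2$.

An \emph{$i$-strategy} gives each $u\sim v$ a finitely supported distribution on triples $(X_u,y_u,\beta_u)$, where $(y_u,\beta_u)$ belongs to the family $\cA^i_{uv}$ of the edge view $(W_v,X_u)$, and the distributions of the $X_u$ form a $\kappa$-tilt. Let $m=\sum_u\E y_u$ and $B=\sum_u\E\beta_u$. Since relative entropy is convex, the achievable pairs $(m,B)$ form a convex set.

Let $j\ge i$ with $2^{j-1}\le|\Psi_i|$. The probability vectors $w$ with entries at most $2^{1-j}$ form a nonempty polytope. By assumption, for each such $w$ some $i$-strategy has
\[
\ip{w}{m}>L_j2^{-i}(b_r(i)+B).
\]
By minimax (Lemma~\ref{lem:minimax}), a single strategy achieves this for all such $w$. Call it strategy $(i,j)$, let $(m_{ij},B_{ij})$ be its pair, and put
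\[
\tau_{ij}=2^{-i}(b_r(i)+B_{ij})\ge1,\qquad D_{ij}=\{\psi\in\Psi_i:m_{ij}(\psi)\le L_j\tau_{ij}\}.
\]
Then $|D_{ij}|<2^{j-1}$, since otherwise we could take $w$ uniform on $D_{ij}$. When $2^{j-1}>|\Psi_i|$, let $D_{ij}=\Psi_i$, which obeys the same bound.

Now let each neighbor $u$ independently follow strategy $(i,j)$ with probability $\omega_j$, for each of the strategies above, and otherwise draw $X_u$ from $\mu_u$. By convexity, the resulting distribution $Q$ of $(X_u)_u$ is a $\kappa$-tilt. Let $Y_{ij}$ and $Z_{ij}$ be the sums of $y_u$ and of $\beta_u$ over the neighbors that follow $(i,j)$. We claim that with probability at least $1/2$, for all strategies $(i,j)$,
\begin{equation}\label{eq:blocked}
Z_{ij}\le B_{ij}\qquad\text{and}\qquad Y_{ij}(\psi)>\tau_{ij}/\omega_j\quad\text{for all }\psi\in D_{i,j+1}\setminus D_{ij}.
\end{equation}
Indeed, $\E Z_{ij}=\omega_jB_{ij}$, so the first condition fails with probability at most $\omega_j$. For $\psi\notin D_{ij}$, the variable $Y_{ij}(\psi)$ is a sum of independent $[0,1]$-valued variables, with mean above $2\tau_{ij}/\omega_j$. By Chernoff and a union bound over $D_{i,j+1}$, the second condition fails with probability at most $2^j\exp(-1/(4\omega_j))\le\omega_j$. Summing over $0\le i\le j$ proves the claim.

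Suppose that \eqref{eq:blocked} holds and that $v$ is satisfied, with $S_v\subseteq\Psi_i$. Adding up the compatibility inequalities over the neighbors that follow $(i,j)$ gives
\[
\sum_{\psi\in S_v}Y_{ij}(\psi)\le b_r(i)+Z_{ij}\le2^i\tau_{ij}.
\]
Thus $S_v$ has at most $\omega_j2^i$ colors in $D_{i,j+1}\setminus D_{ij}$. These differences, for $j\ge i$, cover $\Psi_i\setminus D_{ii}$. Hence $|S_v|\le|D_{ii}|+2^i\sum_j\omega_j<2^i$, which is impossible.

So $v$ is unsatisfied with probability at least $1/2$ under $Q$. By Lemma~\ref{lem:entropy}(b), it is unsatisfied with probability at least $e^{-2\kappa}/4$ under the true distribution, contrary to the hypothesis.
\end{proof}

\paragraph{Saving One Round}
We now turn the vector $w$ into a new set and new payments.

\begin{proof}[Proof of Lemma~\ref{lem:elim}]
Let $\kappa=2M^5$ and $\gamma'=\gamma_{r+1}$. Call $v$ \emph{good} if $W_v$ meets the hypothesis of Lemma~\ref{lem:node}. By Lemma~\ref{lem:edge}(c), Markov's inequality, and $\gamma M\ge10^4$,
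\begin{equation}\label{eq:notgood}
\Pr[v\text{ is not good}]\le12\exp(4M^5-\gamma M^6/2)\le1/(2M).
\end{equation}
Nodes that are not good fail. A good node picks $(i,j,w)$ as in Lemma~\ref{lem:node}, as a function of $W_v$.

\medskip\noindent\emph{Step 1: the new set.}
Let $w_1\ge w_2\ge\cdots$ be the entries of $w$, followed by zeros. We have $\sum_{k\ge0}2^kw_{2^k}\ge1$, and the terms with $k\le j-3$ contribute less than $1/2$. So some $k\ge\max(0,j-2)$ has $2^kw_{2^k}\ge1/(2(k+2)^2)$. Take the least such $k$, and let $R_v\subseteq\Psi_i$ consist of the $2^k$ heaviest colors. Write
\[
s=2^i,\qquad s'=2^k,\qquad \ell=2(k+7)^6.
\]
Since $i\le j\le k+2$, we have $s\le4s'$ and $L_j\le\ell$. Also $\one_{R_v}\le\ell s'w$ coordinatewise. Therefore
\begin{equation}\label{eq:flat}
\ip{\one_{R_v}}{y}\le\ell s'\big(\alpha_{vu}+\ell\beta/s\big)\qquad\text{for all }(y,\beta)\in\cA^i_{uv}.
\end{equation}
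The new set of $v$ is $S'_v=\{k\}\times R_v$, and the new palettes are $\Psi'_k=\{k\}\times(\Psi_0\cup\dots\cup\Psi_{k+2})$. Their sizes are at most $(k+3)C\Delta F_r(k+2)\le C\Delta F_{r+1}(k)$.

\medskip\noindent\emph{Step 2: overlaps.}
Suppose $u\sim v$ and $S'_u\cap S'_v\ne\emptyset$. Then both nodes are good and have the same $i$ and $k$. We bound the overlap in two ways.

First, \eqref{eq:flat} applied to the pair from Lemma~\ref{lem:edge}(b) gives $|R_v\cap P_{uv}|\le\ell ss'\alpha_{vu}$. Likewise, $|R_u\cap P_{vu}|\le\ell ss'\alpha_{uv}$. As $P_{uv}$ and $P_{vu}$ cover all colors,
\[
|R_u\cap R_v|\le\ell ss'(\alpha_{vu}+\alpha_{uv}).
\]
Second, let $\rho=s/(\ell^2s')\le1$. Multiplying \eqref{eq:flat} by $\rho$ shows that $(\rho\one_{R_v},s\alpha_{vu}/\ell)$ lies in $(\cA^i_{uv})^\perp=\cA^i_{vu}$. Likewise, $(\rho\one_{R_u},s\alpha_{uv}/\ell)\in\cA^i_{uv}$. These two pairs are compatible, so
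\[
|R_u\cap R_v|\le\ell^3(s'^2/s)(\alpha_{vu}+\alpha_{uv}).
\]

For every good $v$ and $u\sim v$, let $x_{vu}=\lfloor2\Lambda\alpha_{vu}\rfloor$, where $\Lambda=\ell^3s'\min(s,s'/s)$. Let $x_{vu}=0$ if $v$ is not good. Since overlaps are integers, every edge satisfies
\begin{equation}\label{eq:overlap}
|S'_u\cap S'_v|\le\max(x_{vu},x_{uv}).
\end{equation}
Comparing $s$ with $\sqrt{s'}$ shows that $\min(s,s'/s)\,s^{1-\gamma}\le s'^{\,1-\gamma/2}$. By Lemma~\ref{lem:node}, every $\kappa$-tilt $Q$ at a good node has
\begin{equation}\label{eq:budget}
\sum_{u\sim v}\E_Q[x_{vu}]\le2\Lambda\ell F_r(i)s^{1-\gamma}\le32(k+7)^{24}F_r(k+2)\,s'^{\,2-\gamma'}\le b_{r+1}(k).
\end{equation}

\medskip\noindent\emph{Step 3: large sets are rare.}
Let $\pi_k$ be the probability that $v$ is good and $|S'_v|=2^k$. By \eqref{eq:overlap}, (F3), and \eqref{eq:budget} for the true distribution,
\[
\E\sum_{u\sim v}|S'_u\cap S'_v\cap\Psi'_k|\le2b_{r+1}(k)\pi_k.
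\]
Apply Lemma~\ref{lem:density}(a) to $\one[\psi\in S'_v]$ and sum over $\psi\in\Psi'_k$. By Cauchy--Schwarz,
\[
\frac{\Delta(2^k\pi_k)^2}{|\Psi'_k|}\le G\big(2b_{r+1}(k)+2^k\big)\pi_k,\qquad\text{so}\qquad \pi_k\le3GCF_{r+1}(k)^2\,2^{-\gamma'k}.
\]
For $2^k>M$, Observation~\ref{obs:param} applied to $2^k$ bounds this by $3\cdot10^{-4}\gamma'\,2^{-3\gamma'k/4}$. Since $1-2^{-3\gamma'/4}\ge3\gamma'/8$, these terms sum to at most $\frac12M^{-\gamma'/2}$.

We let every node with $2^k>M$ fail, and we empty the corresponding palettes. Together with \eqref{eq:notgood}, the failure probability is at most $M^{-\gamma'/2}$, as required.

\medskip\noindent\emph{Step 4: the new payments.}
The numbers $x_{vu}$ depend on $X_u$, and we need payments that depend only on $W_v$. Consider a node that has not failed, and condition on $W_v$. Let $b=b_{r+1}(k)\le M^3$ and $\zeta=\exp(-M^2)$, so that $(b+1)\ln(1/\zeta)\le\kappa$. Define $\beta'_{vu}$ as the largest integer $a$ with $\Pr[x_{vu}\ge a]\ge\zeta$.

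These payments sum to at most $b$. Otherwise, some set of at most $b+1$ neighbors has payments summing to more than $b$. Conditioning each of them on $x_{vu}\ge\beta'_{vu}$ is a $\kappa$-tilt, and it contradicts \eqref{eq:budget}.

Let $p_u=\Pr[x_{vu}>\beta'_{vu}]<\zeta$ and $p=\sum_up_u$. By \eqref{eq:budget}, $p\le b$. We claim that $p\le(b+1)\zeta$. Otherwise, $\xi=(b+1)/p$ lies in $(1,1/\zeta)$. For each $u$, multiply the probability of the event $x_{vu}>\beta'_{vu}$ by $\xi$ and scale down its complement. This has relative entropy at most $\xi p_u\ln\xi$, and these bounds sum to $(b+1)\ln\xi\le\kappa$. Under this tilt, $\sum_u\E_Q[x_{vu}]\ge\xi p=b+1$, again contradicting \eqref{eq:budget}.

By \eqref{eq:overlap}, an edge is violated only if $x_{vu}>\beta'_{vu}$ or $x_{uv}>\beta'_{uv}$. By (F3), the expected number of violated edges at a node is at most $2(M^3+1)\exp(-M^2)\le M^{-200M}$, since $M\ge10^4$. Both $S'_v$ and the payments $\beta'_{vu}$ are functions of $W_v$, which completes the proof.
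\end{proof}

\paragraph{The Main Result}
Iterating Lemma~\ref{lem:elim} bounds the error of any local coloring of $\Tree$ from below.

\begin{theorem}\label{thm:local}
Let $N_T=N_*$ and $N_r=\exp(N_{r+1}^6)$ for $0\le r<T$. If $\Delta\ge2N_*^3$, then in every $T$-local coloring of $\Tree$ with at most $C\Delta$ colors, the expected number of monochromatic edges at a node exceeds $N_0^{-200}$.
\end{theorem}

\begin{proof}
Otherwise the coloring is a $(1,N_0)$-accurate set coloring of stage $0$. After $T$ applications of Lemma~\ref{lem:elim}, we have a $0$-local $(N_*,N_*)$-accurate set coloring of stage $T$. Its outputs at different nodes are independent and identically distributed.

Let $g(a,\psi)$ be the probability that $\psi\in S_v$ and $v$ pays nothing on port $a$. With probability at least $1/2$, node $v$ does not fail, and it always pays on at most $N_*^3\le\Delta/2$ ports. Hence $\sum_{a,\psi}g(a,\psi)\ge\Delta/4$. There are at most $N_*\Delta^2$ pairs $(a,\psi)$. The expected total overlap on the edges at $v$ where neither end pays is thus
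\[
\sum_{a,\psi}g(a,\psi)^2\ge\frac{(\Delta/4)^2}{N_*\Delta^2}=\frac1{16N_*}.
\]
All of this overlap is on violated edges, so it is also at most $N_*\cdot N_*^{-200}$, a contradiction.
\end{proof}

It remains to pass from finite trees with IDs to $\Tree$.

\begin{lemma}\label{lem:finite}
Let $n$ be large, $T\le\log^* n$, $\Delta\ge2N_*^3$, and $\Delta^{T+3}\le n^{1/10}$. Suppose a $T$-round algorithm, possibly with shared randomness, colors each $n$-node tree of maximum degree $\Delta$ with at most $C\Delta$ colors, with probability at least $1/2$. Then $\log^{(T)}n\le N_*^7$.
\end{lemma}

\begin{proof}
A ball of radius $T+2$ in $\Tree$ has at most $n^{1/10}$ nodes. Take $m=\lfloor\sqrt n\rfloor$ copies of it, join them into a tree by edges between distinct leaves, and attach a path at another leaf to reach $n$ nodes. Reserve a separate block of $m$ IDs for each copy. Independently for each copy, assign its nodes distinct uniformly random IDs from its block. The path receives the unused IDs.

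Fix the shared randomness so that the success probability is still at least $1/2$. The outputs of the center of a copy and of its neighbors depend only on that copy. The events that a center has a monochromatic edge are therefore independent, and one of them has probability at most $1/m$.

Label each node of $\Tree$ with a uniform ID from the block of that copy and a private random string. Run the algorithm, using a default color wherever it gives no valid output. A ball of radius $T+2$ has distinct IDs except with probability $n^{1/5}/m$, and given this it is distributed like the copy. We can make the label space finite by approximating the output with a function of finitely many bits of each string, at a further cost of $1/m$ in error probability. The result is a $T$-local coloring in which a node has at most $\Delta(2+n^{1/5})/m\le n^{-1/10}$ monochromatic edges in expectation.

By Theorem~\ref{thm:local}, $n<N_0^{2000}$. Since $\log(N_r^{2000})\le N_{r+1}^7$ for every $r<T$, taking $T$ logarithms gives the claim.
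\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $c$ be a large constant. Suppose an algorithm runs in $T\ge1$ rounds, where $T+c$ is at most the minimum in the statement. Then $n$ is large, $\Delta^{T+3}\le n^{1/10}$, and $C\le\log^{(4)}n$. Since $T,h\le\log^* n+O(1)$, we have $\log N_*=A4^T\log(2Ch)=o(\log^{(3)}n)$. Thus $2N_*^3\le\log\log n\le\Delta$, and Lemma~\ref{lem:finite} applies. As $\log\log(N_*^7)=O(C+\log^* n)$, it gives
\[
\log^* n-T\le\log^*(N_*^7)\le\log^*(C+\log^* n)+O(1).
\]
This is a contradiction when $c$ is large enough.
\end{proof}

\section{Density of Local Sets}\label{sec:density}

We prove Lemma~\ref{lem:density} by a separate and simpler round elimination, which replaces $f_v$ by its conditional expectation. The next lemma shows that this creates few new conflicts among nodes whose conditional expectations are on a similar scale.

\begin{lemma}\label{lem:average}
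In the setting of Lemma~\ref{lem:density}(b), let $0<a<a'\le1$ and $z_v=\nu_v\one[a<\nu_v\le a']$. Then
\[
\E\sum_{u\sim v}z_uz_v\le16\,\E\sum_{u:\,uv\text{ unmarked}}f_uf_v\one[z_uz_v>0]+2a'\big(7\ln(1/a)+4d\big)\E z_v.
\]
\end{lemma}

\begin{proof}
Let $\nu_{vu}=\E[f_v\one[v\text{ does not mark }uv]\mid W_{uv}]$. Call $uv$ \emph{weak for $v$} if $\nu_{vu}<\nu_v/4$. Condition on $W_v$, with $\nu_v>0$. We bound the expected number of edges that are weak for $v$.

The function $f_v/\nu_v$ is a probability density for $(X_u)_{u\sim v}$, bounded by $1/\nu_v$. Its marginal densities are $\phi_u=\E[f_v\mid W_{uv}]/\nu_v$. By (F1) and Lemma~\ref{lem:entropy}(a),
\[
\sum_{u\sim v}\E[\phi_u\ln\phi_u-\phi_u+1]\le\ln(1/\nu_v).
\]
The function $x\ln x-x+1$ is nonnegative, and it exceeds $1/7$ for $x\le1/2$. So in expectation at most $7\ln(1/\nu_v)$ neighbors have $\phi_u<1/2$. Every other weak edge has
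\[
\E[f_v\one[v\text{ marks }uv]\mid W_{uv}]>\nu_v/4.
\]
The left-hand sides have expected sum at most $d\nu_v$, so there are at most $4d$ such edges in expectation.

Since $z_uz_v\le a'z_v$, the edges that are weak for $v$ contribute at most $a'(7\ln(1/a)+4d)\E z_v$ to $\E\sum_uz_uz_v$. By (F3), so do the edges that are weak for their other end. On the remaining edges, $z_uz_v\le16\nu_{uv}\nu_{vu}\one[z_uz_v>0]$. By (F2), $\nu_{uv}\nu_{vu}=\E[f_uf_v\one[uv\text{ unmarked}]\mid W_{uv}]$. The lemma follows, as $W_{uv}$ determines $z_u$ and $z_v$.
\end{proof}

The error term is small even when $a$ is exponentially smaller than $a'$. This is why $h$ scales suffice.

\begin{proof}[Proof of Lemma~\ref{lem:density}]
For $t=0$, part (a) holds by independence. For $t\ge1$, part (a) is the case $\theta=1$, $d=0$ of part (b). It therefore suffices to derive (b) for $t$ from (a) for $t-1$.

Let $m=\E[\nu_v\one[\nu_v\le\theta]]$. If $m\le2\sqrt\theta/\Delta$, then $\Delta m^2\le2\sqrt\theta\,\E f_v$ and we are done. Otherwise, let $a_0=\theta$ and $a_{i+1}=\exp(-a_i^{-1/2})$. This sequence decreases, and by the definition of $h$,
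\[
a_h\le\min(\theta,\Delta^{-2})\le\sqrt\theta/\Delta<m/2.
\]
For $0\le i<h$, let $z^i_v=\nu_v\one[a_{i+1}<\nu_v\le a_i]$ and $m_i=\E z^i_v$. Then $m\le2\sum_im_i$, so $m^2\le4h\sum_im_i^2$.

The variables $z^i_v/a_i$ are $(t-1)$-local and lie in $[0,1]$. Part (a) for $t-1$, followed by Lemma~\ref{lem:average}, gives
\[
\Delta m_i^2\le G_{t-1}\Big(\E\sum_{u\sim v}z^i_uz^i_v+a_im_i\Big)\le G_{t-1}\Big(16U_i+\big(14\sqrt{a_i}+8da_i+a_i\big)m_i\Big),
\]
where $U_i=\E\sum_{u:\,uv\text{ unmarked}}f_uf_v\one[z^i_uz^i_v>0]$. The coefficient of $m_i$ is at most $16(d+1)\sqrt\theta$. The events $z^i_uz^i_v>0$ are disjoint for different $i$, and $\sum_im_i\le\E f_v$. Summing over $i$ proves (b), since $G_t=64hG_{t-1}$.
\end{proof}

\section{Refinements}\label{sec:refinements}

We now show how close the lower bound is to the truth. Throughout this section, $n$ is large.

\subsection{Color and Time Tradeoffs}

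We use the following version of the multi-trial technique \cite{SW}. We include the proof because we need the exact number of rounds.

\begin{lemma}\label{lem:multitrial}
Let $k_1\ge6$ be an integer, let $k_{i+1}=2^{k_i}$, and suppose $k_R\ge3\log n$. Suppose there are $R$ disjoint unused palettes, each of size $P\ge100\log^2n$, and that each uncolored node has at most $P/(2k_1)$ uncolored neighbors. Then the coloring can be completed in $R$ rounds, w.h.p.
\end{lemma}

\begin{proof}
Let $x_i=\min(k_i,\lceil3\log n\rceil)$. In round $i$, each uncolored node draws $x_i$ independent uniform colors from palette $i$ and sends them to its neighbors. It adopts one that no neighbor of smaller ID drew, if there is one.

Suppose that uncolored degrees are at most $P/(2x_i)$ before round $i$. Then a node stays uncolored with probability at most $2^{-x_i}$, whatever the nodes of smaller ID drew. If $x_i\ge3\log n$, all nodes get colored with probability $1-n^{-2}$. Otherwise, the new uncolored degree of a node is dominated by a binomial variable of mean at most $2^{-k_i}P/(2k_i)\le y/6$, where $y=P/(2x_{i+1})\ge3\log n$. It exceeds $y$ with probability at most $2^{-y}\le n^{-3}$. The lemma follows by induction and a union bound.
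\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tradeoff}]
For the upper bound, apply Lemma~\ref{lem:multitrial} with $R=T$, a suitable $k_1=O(\log^{(T)}n)$, and $P=2k_1\Delta$. For the lower bound, let $\varepsilon=1/(14A4^T)$ and $C=(\log^{(T)}n)^\varepsilon$. Then
\[
N_*^7=(2h)^{7A4^T}\sqrt{\log^{(T)}n}<\log^{(T)}n.
\]
In particular, $2N_*^3\le\log n\le\Delta$. By Lemma~\ref{lem:finite}, $C\Delta$ colors do not suffice.
\end{proof}

\subsection{The Exact Complexity on Trees}

To save $\log^*\log^* n$ rounds, we give multi-trial a head start. In two rounds, Algorithm~\ref{alg:levels} colors all but a $2^{-\Omega(\log^*\Delta)}$ fraction of each neighborhood. It does so by running trials at about $\log^*\Delta$ different scales on the \emph{same} colors.

Define $\sigma_1=0$, $p_j=\Delta^{-1}(1-\sigma_j)^{-(\Delta-1)}$, and $\sigma_{j+1}=\sigma_j+p_j$, until the sequence $\sigma_j$ first exceeds $1/4$. Let $J$ be the last index with $\sigma_{J+1}\le1/4$. Since $\Delta\sigma_{j+1}\le\Delta\sigma_j+e^{2\Delta\sigma_j}$, we have $J\ge\log^*\Delta-O(1)$. Nodes of degree below $\Delta$ simulate their missing branches to depth $2$, so we may treat the tree as $\Delta$-regular.

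\begin{algorithm}[H]
\caption{\textsc{LevelTrial}, for node $v$, in parallel for each color $\psi\in[\lfloor\Delta/2\rfloor]$}\label{alg:levels}
\begin{algorithmic}[1]
\STATE Draw an independent \emph{level} for $\psi$: it is $j\in[J]$ with probability $p_j$, and $\infty$ otherwise.
\STATE Exchange levels. Node $v$ \emph{survives} for $\psi$ if its level is finite and no neighbor has a smaller one.
\STATE Exchange survival bits. Node $v$ \emph{wins} $\psi$ if it survives for $\psi$ and no neighbor does.
\STATE If $v$ has won any colors, it adopts the smallest.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:levels}
On a tree of maximum degree $\Delta\ge\log^3n$, \textsc{LevelTrial} produces a proper partial coloring. W.h.p., each node has at most $\Delta/(10(\log^* n)^2)$ uncolored neighbors.
\end{lemma}

\begin{proof}
Adjacent nodes never win the same color. Fix $v$ and condition on its levels. Except with probability $e^{-\Omega(\Delta)}$, it has level $\infty$ for at least $\Delta/4$ colors. Let $\psi$ be such a color, and suppose $u\sim v$ has level $j$ for $\psi$. Another neighbor of $u$ stops $u$ from winning exactly when it has a smaller level, or has level $j$ and survives. This has probability $\sigma_j+p_j(1-\sigma_j)^{\Delta-1}=\sigma_j+1/\Delta$, independently for each of them. So $u$ wins $\psi$ with probability
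\[
\sum_{j=1}^Jp_j\Big(1-\sigma_j-\frac1\Delta\Big)^{\Delta-1}=\sum_{j=1}^J\frac1\Delta\Big(1-\frac1{\Delta(1-\sigma_j)}\Big)^{\Delta-1}\ge\frac J{4\Delta}.
\]
This event depends only on the levels for $\psi$ in the branch of $u$. These events are thus independent over all such pairs $(u,\psi)$. Each neighbor of $v$ independently wins none of these colors with probability at most $e^{-J/16}\le1/(60(\log^* n)^2)$. The claim follows by Chernoff.
\end{proof}

The same calculation shows that two rounds yield an independent set of density $\Omega(\log^*\Delta/\Delta)$. Hence the dependence on $h$ in Lemma~\ref{lem:density} cannot be removed.

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
The lower bound is Theorem~\ref{thm:main} with $C=2$. For the upper bound, let $\lambda=\log^* n$ and run \textsc{LevelTrial}. The unused colors contain $\lambda$ disjoint palettes of size $P=\lfloor\Delta/(2\lambda)\rfloor\ge100\log^2n$. By Lemma~\ref{lem:levels}, uncolored degrees are at most $P/(2\lambda)$. Now apply Lemma~\ref{lem:multitrial} with $k_1=\lambda$ and $R=\lambda-\log^*\lambda+2\le\lambda$.
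\end{proof}

\paragraph{Limitations}
On trees with $\Delta\ge\log^3n$, the term $\log_\Delta n$ in Theorem~\ref{thm:main} is necessary up to a constant factor. As in \cite{BE}, repeatedly removing the nodes of degree at most $\sqrt\Delta$ yields an orientation of outdegree at most $\sqrt\Delta$ in $O(\log_\Delta n)$ rounds. If each node then draws $\lfloor\sqrt\Delta/2\rfloor$ colors from $[\Delta+1]$, w.h.p.\ each has one that no out-neighbor drew. Our bound therefore gives nothing for $\Delta=n^{\Omega(1)}$, and we leave open whether general graphs of such degree can be colored in constant time. We also do not address edge coloring, since high degree line graphs are far from trees.

\appendix

\section{Concentration Bounds and Other Tools}\label{app:tools}

\begin{lemma}[Chernoff bounds, see \cite{DP}]
Let $X$ be a sum of independent $[0,1]$-valued variables. Then $\Pr[X\le\E X/2]\le e^{-\E X/8}$, and $\Pr[X\ge y]\le2^{-y}$ for every $y\ge6\,\E X$.
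\end{lemma}

\begin{lemma}[Relative entropy, see \cite{CT}]\label{lem:entropy}
Let $\mu=\prod_u\mu_u$ be a product distribution on a finite set, and let $Q$ be a distribution with marginals $Q_u$.
\begin{itemize}
\item[(a)] $\sum_u\KL(Q_u\|\mu_u)\le\KL(Q\|\mu)$, with equality if $Q$ is a product.
\item[(b)] Every event $E$ has $\KL(Q\|\mu)\ge Q(E)\ln(1/\mu(E))-\ln2$. In particular, if $\KL(Q\|\mu)\le\kappa$ and $Q(E)\ge1/2$, then $\mu(E)\ge e^{-2\kappa}/4$.
\end{itemize}
\end{lemma}

\begin{lemma}[Minimax \cite{Sion}]\label{lem:minimax}
Let $\mathcal X$ and $\mathcal Y$ be nonempty convex subsets of Euclidean spaces, with $\mathcal X$ compact, and let $g(x,y)$ be affine in each argument. Then $\min_x\sup_yg(x,y)=\sup_y\min_xg(x,y)$. In particular, if for every $x$ some $y$ has $g(x,y)>0$, then some $y$ has $g(x,y)>0$ for every $x$.
\end{lemma}

\section{Missing Proofs}\label{app:missing}

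\begin{proof}[Proof of Observation~\ref{obs:param}]
Let $k=\log N\ge A4^T\log(2Ch)\ge A4^T$. For $A\ge176$,
\[
\log(10^4\cdot2^TGC)\le22T\log(2Ch)\le k2^{-T}/8.
\]
Also, $2\log F_T(k)\le52T\log(2k)$. Since $k/\log(2k)$ is increasing, this is at most $k2^{-T}/8$ provided that $52T(2T+\log(2A))\le A2^T/8$. That holds for all $T\ge1$ when $A$ is large enough. Adding the two bounds proves the first claim.

It follows that $G\le N$ and $\gamma_TN\ge10^4$. For $2^k\le N$ and $r\le T$, we get $b_r(k)\le F_T(\log N)N^2\le N^3$. The corresponding palettes have at most $(\log N+1)C\Delta F_T(\log N)\le C\Delta F_T(\log N)^2\le N\Delta$ colors in total.
\end{proof}

\end{document}
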